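\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\proofpart}[2]{\par\medskip\noindent
  \textbf{Part #1: #2}\par\nopagebreak\noindent\ignorespaces}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A Direct Proof of Yurinskii's Coupling for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
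\maketitle

\begin{abstract}
Yurinskii's coupling places a Gaussian vector next to a sum of random vectors
and bounds the probability that the two are far apart. Cattaneo, Masini and
Underwood extended it to approximate martingales in $\ell_p$-norm, with
Gaussian mixture targets, degenerate covariances and a third-order refinement.
Their proof rests on smooth approximation of Borel sets and on a conditional
Strassen theorem. We give a short proof of their full theorem, with the same
constants, which uses neither tool and no other duality theorem. Lindeberg's
telescoping sum is kept as an exact identity and read as the jump rule of a
Markov chain. The point at which this chain stops provides the coupling. The
argument also yields a bound in expectation, so that one coupling variable
serves for all error thresholds.
\end{abstract}

\tableofcontents

\section{Introduction}

Yurinskii's coupling \citep{yurinskii} approximates a sum $S$ of independent
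centered random vectors by a Gaussian vector $T$ on a common probability space.
It bounds $\P(\|S-T\|>\eta)$ in terms of third moments and the dimension. See
\citet{lecam} and \citet[Chapter~10]{pollard} for the classical theory,
\citet{bccf} for $\ell_p$-norms, and \citet{liliao} for martingales with
non-degenerate covariance. The version studied here is Theorem~2.1 of
\citet{cmu}. It treats approximate martingales, allows the covariance of $T$ to
be random and singular, and improves when conditional third moments are small.

The proof of that theorem, like the classical one, is indirect. The indicator
of a Borel set is replaced by a smooth function, and Lindeberg's method
compares the expectations of this function under two laws. A conditional form
of Strassen's theorem \citep{monrad,chenkato} then shows that a coupling
exists. This paper proves the same theorem by building the coupling out of the
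Lindeberg sum itself, which simplifies the argument in four ways.
\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item\label{it:duality}
    There is \emph{no duality}. Strassen's theorem gives way to a stopped
    Markov chain, which is analyzed by a single induction.
  \item\label{it:sets}
    There is \emph{no approximation of sets}. The analytic input is Taylor's
    formula in one variable.
  \item\label{it:padding}
    There is \emph{no padding} of the martingale by extra increments, and so no
    limit in their number and no truncation of the target covariance.
  \item\label{it:conditioning}
    \emph{Conditioning and degeneracy} need no separate treatment.
\end{enumerate}

We know of no proof of the full theorem other than the original. The
higher-order coupling of \citet{cmu2} concerns independent summands, and again
uses smoothed indicators and Strassen's theorem. The nearest alternative is due
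to \citet[Theorem~3.1]{fks}, who deduce a martingale Yurinskii coupling from
Wasserstein bounds; see also \citet{bonis}. Their method uses an
Ornstein--Uhlenbeck interpolation, an infinite Hermite expansion and a
truncation of the increments. It reaches Wasserstein distances of every order,
which ours does not. Their coupling, however, is a second-order result for exact
martingales, with a non-random covariance and unspecified constants.

Several of our ingredients are borrowed. Stopping a martingale before its
quadratic variation exceeds a given bound is a standard device, used in this
setting by \citet{bo} and \citet{cmu}. Adding to each partial sum a Gaussian
vector with the remaining variance is the usual form of Lindeberg's method for
martingales \citep{bolthausen,rollin,fks}. Our Taylor remainder puts $k$
derivatives on the Gaussian density and leaves one difference to be measured in
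$\ell_p$-norm, as in \citet[Chapter~10]{pollard} and \citet[Lemma~B.2]{cmu}.
Lemma~\ref{lem:chain} is a conditional form of the Kantorovich--Rubinstein
principle that, for a metric cost, transshipment is no cheaper than direct
transport \citep[Chapter~1]{villani}; \citet{dpr} obtain conditional couplings
of this type by duality. Our proof of the lemma adapts the decomposition of a
flow into paths \citep{ford,lyonsperes,lovasz}, written in terms of occupation
measures \citep{pitman}. The contribution here is the observation that the
Lindeberg sum already is such a flow, and that its cost is Yurinskii's bound.

Section~\ref{sec:main} states the theorem, explains the argument and records a
bound in expectation. Section~\ref{sec:conclusion} concludes. Complete proofs
are in Appendix~\ref{sec:proofs}, and they rely on none of the works mentioned
above.

\subsection{Notation}

The $\ell_p$-norm of a vector is $\|x\|_p$, and the spectral norm of a matrix
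is $\|A\|_2$. We use $\preceq$ for the positive semi-definite order and
$A^{1/2}$ for the positive semi-definite square root. For a multi-index
$\kappa$, set $|\kappa|=\sum_l\kappa_l$ and
$x^\kappa=\prod_l x_l^{\kappa_l}$.

Let $\cH_0$ be a $\sigma$-algebra of events, and write $\omega$ for a sample
point. A \emph{test function} is a bounded real function $h(\omega,x)$ which is
measurable for $\cH_0\otimes\cB(\R^d)$; no continuity is assumed. We abbreviate
$h(\omega,Y(\omega))$ to $h(Y)$. Thus $Y$ and $Y'$ have the same law given
$\cH_0$ exactly when $\E[h(Y)]=\E[h(Y')]$ for all test functions.

Enlarging the probability space means adjoining independent random variables.
Besides the Radon--Nikodym theorem, we use two standard measure-theoretic facts
\citep[Theorem~6.3 and Lemma~3.22]{kallenberg}. A random vector in $\R^d$ has a
regular conditional law given a random element of any measurable space. A draw
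from a probability kernel into $\R^d$ can be realized as a measurable function
of the kernel's argument and an independent uniform variable.

\section{Main results}
\label{sec:main}

The following is Theorem~2.1 of \citet{cmu}. That paper also assumes a complete
probability space and a countably generated filtration, neither of which is
needed here.

\begin{theorem}[Yurinskii's coupling for approximate martingales]
\label{thm:main}
Let $X_1,\dots,X_n$ be square-integrable random vectors in $\R^d$ with sum $S$,
and let $\cH_0\subseteq\dots\subseteq\cH_n$ be a filtration. Let $\Sigma$ be an
$\cH_0$-measurable $d\times d$ matrix with $\Sigma\succeq0$ almost surely. Put
\begin{align*}
  \tilde X_i&=\E[S\mid\cH_i]-\E[S\mid\cH_{i-1}],
  & U&=S-\E[S\mid\cH_n]+\E[S\mid\cH_0],\\
  V_i&=\Var[\tilde X_i\mid\cH_{i-1}],
  & \Omega&=\textstyle\sum_{i=1}^nV_i-\Sigma.
\end{align*}
Fix $\eta>0$ and $p\in[1,\infty]$. With $Z,Z_1,\dots,Z_n$ i.i.d.\ $\cN(0,I_d)$
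and independent of $\cH_n$, define for $k\in\{2,3\}$ and non-random $M\succeq0$
\begin{align*}
  \beta_{p,k}&=\sum_{i=1}^n\E\Big[\|\tilde X_i\|_2^k\|\tilde X_i\|_p
    +\|V_i^{1/2}Z_i\|_2^k\|V_i^{1/2}Z_i\|_p\Big],\\
  \pi_3&=\sum_{i=1}^n\sum_{|\kappa|=3}
    \E\Big[\big|\E[\tilde X_i^\kappa\mid\cH_{i-1}]\big|\Big],\\
  \delta_p(M,\eta)&=
    \P\big(\|((\Sigma+M)^{1/2}-\Sigma^{1/2})Z\|_p\ge\eta\big),\\
  \varepsilon_p(M,\eta)&=
    \P\big(\|(M-\Omega)^{1/2}Z\|_p\ge\eta,\ \Omega\preceq M\big),
\end{align*}
where $\pi_3=\infty$ if the conditional moments do not exist. Then an
enlargement of the probability space carries a vector $T$ with
$T\mid\cH_0\sim\cN(0,\Sigma)$ and
\begin{align}
  \P\big(\|S-T\|_p>6\eta\big)
  &\le\inf_{t>0}\left\{2\P(\|Z\|_p>t)
    +\min\left\{\frac{\beta_{p,2}t^2}{\eta^3},\,
    \frac{\beta_{p,3}t^3}{\eta^4}+\frac{\pi_3t^3}{\eta^3}\right\}\right\}
    \nonumber\\
  &\quad+\inf_{M\succeq0}\big\{2\P(\Omega\npreceq M)+\delta_p(M,\eta)
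    +\varepsilon_p(M,\eta)\big\}+\P(\|U\|_p>\eta).
  \label{eq:main}
\end{align}
\end{theorem}

The idea behind \ref{it:duality} is as follows. Suppose that two random vectors
$Y$ and $Y'$ satisfy
\[
  \E[h(Y)-h(Y')]=\E\big[W\{h(A)-h(B)\}\big]
\]
for all test functions, with a weight $W\ge0$. Think of mass $W$ being shipped
from $A$ to $B$. The identity says that at every point, the initial mass (the
law of $Y$) plus the arrivals equals the final mass (the law of $Y'$) plus the
departures. Let a particle start at $Y$ and, at each point it visits, stop or
depart in these proportions. It ends with the law of $Y'$, and its expected
path length is at most $\E[W\|A-B\|_p]$. This is Lemma~\ref{lem:chain}.

As for \ref{it:sets}, an identity of this form appears as soon as Gaussian
noise of scale $\sigma$ is added. For an increment $y$, the Taylor remainder of
order $k$ ships mass at most $\|y\|_2^k/\sigma^k$ over a distance at most
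$\|y\|_p$ (Lemma~\ref{lem:taylor}). The product of mass and distance gives
$\beta_{p,k}/\sigma^k$. Unmatched third moments add a mass of at most
$\pi_3/\sigma^3$.

Regarding \ref{it:padding}, the variance that the martingale leaves unused
simply remains in the last term of the telescoping sequence, where it produces
$\varepsilon_p(M,\eta)$. Finally, \ref{it:conditioning} holds because the
particle moves $x$ while $\omega$ stays fixed, and because no matrix is ever
inverted.

\subsection{A bound in expectation}

The method also controls the mean coupling error. The next result is not used
in the proof of Theorem~\ref{thm:main}. Write $\phi_p=\E[\|Z\|_p]$, and recall
the standard bounds $\phi_p\le\sqrt p\,d^{1/p}$ for $p<\infty$ and
$\phi_\infty\le\sqrt{2\log2d}$.

\begin{proposition}[One coupling for all thresholds]
\label{pro:mean}
In the setting of Theorem~\ref{thm:main}, let $k=2$, or let $k=3$ and suppose
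$\pi_3=0$. For each $p\in[1,\infty]$ there is a vector $T$ with
$T\mid\cH_0\sim\cN(0,\Sigma)$ and
\[
  \E\big[\|S-U-T\|_p\big]\le
  3\big(\beta_{p,k}\phi_p^k\big)^{1/(k+1)}
  +4\phi_p\,\E\big[\|\Omega\|_2^{1/2}\big].
\]
\end{proposition}

For martingales with $k=2$, non-random $\Sigma$ and $\Omega=0$, this is
contained, up to the constant, in Corollary~2.2 of \citet{fks}. Their
Theorem~2.3 allows a general $\Omega$, with an error term that also involves
moments of $S$.

\begin{remark}[Bounds in probability]
The vector $T$ in Theorem~\ref{thm:main} depends on $\eta$. For this reason
\citet[Remark~2.1]{cmu} multiply their rates in probability by an arbitrary
sequence $R_n\to\infty$. The vector in Proposition~\ref{pro:mean} does not
depend on $\eta$, so Markov's inequality gives their rate for martingales
without this factor.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We proved the Yurinskii coupling of \citet{cmu} in full from two elementary
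lemmas. One writes a Taylor remainder as a weighted difference of two values of
a test function, and the other turns a sum of such differences into a coupling.
Since the coupling is constructed before a metric is chosen, the same lemmas
give both the tail bound and a bound in expectation.

\appendix

\section{Proofs of main results}
\label{sec:proofs}

\subsection{Preliminary lemmas}

The first lemma constructs the coupling.

\begin{lemma}[From an identity to a coupling]
\label{lem:chain}
Let $Y,Y',A_j,B_j$ be random vectors in $\R^d$ and $W_j$ integrable real random
variables, with $j$ ranging over a finite set. Suppose that every test function
satisfies
\begin{equation}
  \label{eq:flow}
  \E[h(Y)-h(Y')]=\sum_j\E\big[W_j\{h(A_j)-h(B_j)\}\big].
\end{equation}
Then, on an enlarged space, there is a vector $Y^*$ with the same law as $Y'$
given $\cH_0$ such that, for every continuous metric $\rho$ on $\R^d$,
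\[
  \E[\rho(Y,Y^*)]\le\sum_j\E\big[|W_j|\,\rho(A_j,B_j)\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By exchanging $A_j$ and $B_j$ on $\{W_j<0\}$, we may assume $W_j\ge0$. If all
the weights vanish almost surely, take $Y^*=Y$. Otherwise, call a pair
$(\omega,x)$ a state, give the states the $\sigma$-algebra
$\cH_0\otimes\cB(\R^d)$, and define finite measures on them by
\begin{align*}
  \mu(h)&=\E[h(Y)], & \lambda_A(h)&=\textstyle\sum_j\E[W_jh(A_j)],\\
  \nu(h)&=\E[h(Y')], & \lambda_B(h)&=\textstyle\sum_j\E[W_jh(B_j)].
\end{align*}
By \eqref{eq:flow}, the measure $\lambda=\mu+\lambda_B$ equals $\nu+\lambda_A$.
Let $q=\dd\lambda_A/\dd\lambda\in[0,1]$, so that $q\lambda=\lambda_A$ and
$(1-q)\lambda=\nu$. Let $K$ be the conditional law of $B_j(\omega)$ given the
state $(\omega,A_j(\omega))$, when $(j,\omega)$ has law proportional to
$W_j(\omega)\P(\dd\omega)$. Viewing $K$ as a transition from $(\omega,x)$ to
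$(\omega,y)$, we have $\lambda_AK=\lambda_B$, and so
\begin{equation}
  \label{eq:balance}
  \lambda=\mu+(q\lambda)K.
\end{equation}

Start a chain at $Y$ and run it with fresh randomness. From position $x$ it
jumps with probability $q(\omega,x)$ to a point drawn from
$K(\omega,x;\cdot)$, and otherwise it stops. Let $\mu_r$ be the law of its state
after $r$ jumps, restricted to the event that it makes at least $r$ jumps. Then
$\mu_0=\mu$ and $\mu_{r+1}=(q\mu_r)K$. Induction using \eqref{eq:balance} gives
$\mu_0+\dots+\mu_r\le\lambda$ for every $r$, whence
\[
  \bar\mu:=\sum_{r\ge0}\mu_r\le\lambda.
\]
As $\lambda$ is finite, so is the expected number of jumps, and the chain stops
almost surely at some point $Y^*$. The final state has law
$(1-q)\bar\mu\le(1-q)\lambda=\nu$. Both sides are probability measures, so they
are equal. Lastly, $\rho(Y,Y^*)$ is at most the total length of the jumps, and
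$q\bar\mu\le\lambda_A$, so
\[
  \E[\rho(Y,Y^*)]
  \le\iint\rho(x,y)\,K(\omega,x;\dd y)\,\lambda_A(\dd\omega,\dd x)
  =\sum_j\E[W_j\,\rho(A_j,B_j)].\qedhere
\]
\end{proof}

The second lemma puts a Taylor remainder in the form required by
\eqref{eq:flow}.

\begin{lemma}[Taylor's formula with Gaussian noise]
\label{lem:taylor}
Fix $\sigma>0$ and $k\in\{2,3\}$. Let $G\sim\cN(0,I_d)$, and let $\theta$ be
independent of $G$ with density $k(1-s)^{k-1}$ on $[0,1]$. Define random
coefficients $c_\kappa$ and polynomials $Q_j$ by
\begin{equation}
  \label{eq:generating}
  \exp\Big(\frac{y^\T G}{\sigma}-\frac{\|y\|_2^2}{2\sigma^2}\Big)
  =\sum_\kappa c_\kappa y^\kappa,
  \qquad Q_j(y)=\sum_{|\kappa|=j}c_\kappa y^\kappa.
\end{equation}
For bounded Borel $h:\R^d\to\R$ and $x,y\in\R^d$, with $B=x+\sigma G$,
\begin{equation}
  \label{eq:taylor}
  \E[h(B+y)]=\sum_{|\kappa|\le k}\E[c_\kappa h(B)]\,y^\kappa
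  +\E\big[Q_k(y)\{h(B+\theta y)-h(B)\}\big].
\end{equation}
Moreover $\E[|Q_k(y)|]\le\|y\|_2^k/\sigma^k$, and if $|\kappa|=3$ then
$\E[c_\kappa]=0$ and $\E[|c_\kappa|]\le\sigma^{-3}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $F(s)=\E[h(B+sy)]$. Shifting the Gaussian density gives
\[
  F(s+r)=\E\Big[h(B+sy)
  \exp\Big(\frac{r\,y^\T G}{\sigma}-\frac{r^2\|y\|_2^2}{2\sigma^2}\Big)\Big].
\]
Since $h$ is bounded, we may differentiate in $r$ under the expectation. Hence
$F$ is smooth and $F^{(j)}(s)/j!=\E[Q_j(y)h(B+sy)]$. Now \eqref{eq:taylor} is
Taylor's formula with integral remainder, written as
\[
  F(1)=\sum_{j=0}^k\frac{F^{(j)}(0)}{j!}
  +\frac{\E[F^{(k)}(\theta)]-F^{(k)}(0)}{k!}.
\]
The first four coefficients in $e^{rz-r^2/2}=\sum_jP_j(z)r^j$ are $1$, $z$,
$(z^2-1)/2$ and $(z^3-3z)/6$. Under the standard normal law, the last three
have mean zero and variances $1$, $1/2$ and $1/6$. The remaining claims follow
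because \eqref{eq:generating} gives
$c_\kappa=\sigma^{-|\kappa|}\prod_lP_{\kappa_l}(G_l)$ and, for $y\ne0$,
$Q_k(y)=(\|y\|_2/\sigma)^kP_k(y^\T G/\|y\|_2)$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $\tilde X_i$ are martingale differences with sum $S-U$. Until Part~3, fix
$\sigma>0$, $M\succeq0$ and $k\in\{2,3\}$ with $\beta_{p,k}<\infty$; this makes
all the weights below integrable. Take $G$ and $\theta$ as in
Lemma~\ref{lem:taylor}, with $G,\theta,Z,Z_1,\dots,Z_n$ independent of each
other and of the original space.

\proofpart{1}{the Lindeberg identity}
The indicator $J_i=\I\{V_1+\dots+V_i\preceq\Sigma+M\}$ is
$\cH_{i-1}$-measurable and non-increasing in $i$. Therefore
$H_i=\Sigma+M-\sum_{j\le i}J_jV_j\succeq0$ for $0\le i\le n$. Set
\[
  \xi_i=J_i\tilde X_i,\qquad
  \zeta_i=J_iV_i^{1/2}Z_i,\qquad
  Y_i=\sum_{j\le i}\xi_j+H_i^{1/2}Z+\sigma G,\qquad
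  B_i=Y_i-\xi_i.
\]
Since $H_{i-1}=H_i+J_iV_i$, the vectors $Y_{i-1}$ and $B_i+\zeta_i$ have the
same Gaussian law given $\cH_{i-1}$. So for every test function,
\[
  \E[h(Y_i)-h(Y_{i-1})]=\E[h(B_i+\xi_i)-h(B_i+\zeta_i)].
\]
Expand both terms on the right by \eqref{eq:taylor}, conditionally on
everything except $(G,\theta)$. The polynomial parts contribute
$\sum_{|\kappa|\le k}\E[c_\kappa h(B_i)(\xi_i^\kappa-\zeta_i^\kappa)]$. Given
$(\cH_{i-1},Z,G)$, the factor $c_\kappa h(B_i)$ is fixed, the moments of $\xi_i$
and $\zeta_i$ agree up to order two, and the third moments of $\zeta_i$ vanish.
The contribution is therefore $\E[\Gamma_ih(B_i)]$, where
\[
  \Gamma_i=0\ \text{ if }k=2,\qquad
  \Gamma_i=\sum_{|\kappa|=3}c_\kappa\,\E[\xi_i^\kappa\mid\cH_{i-1}]
  \ \text{ if }k=3.
\]
These $c_\kappa$ are centered and independent of $\cH_n$, so
$\E[\Gamma_ih(0)]=0$. Summing over $i$ yields
\begin{align}
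  \E[h(Y_n)-h(Y_0)]=\sum_{i=1}^n\E\Big[
  &Q_k(\xi_i)\{h(B_i+\theta\xi_i)-h(B_i)\}\nonumber\\[-2mm]
  &-Q_k(\zeta_i)\{h(B_i+\theta\zeta_i)-h(B_i)\}
  +\Gamma_i\{h(B_i)-h(0)\}\Big].
  \label{eq:identity}
\end{align}

\proofpart{2}{the coupling}
The identity \eqref{eq:identity} has the form \eqref{eq:flow}, so
Lemma~\ref{lem:chain} provides $Y^*$ with the same law as $Y_0$ given $\cH_0$.
Take $\rho(x,y)=\min\{1,\|x-y\|_p/\eta\}$. Bound it by $\|x-y\|_p/\eta$ in the
$Q_k$ terms and by $1$ in the $\Gamma_i$ terms. The moment bounds of
Lemma~\ref{lem:taylor} and $\E[\theta]=1/(k+1)\le1/3$ give
\begin{equation}
  \label{eq:middle}
  \P(\|Y_n-Y^*\|_p>\eta)\le\E[\rho(Y_n,Y^*)]
  \le\frac{\beta_{p,k}}{3\sigma^k\eta}+\I\{k=3\}\frac{\pi_3}{\sigma^3}.
\end{equation}
On $\{\Omega\preceq M\}$ every $J_i$ equals one, and so
$Y_n=S-U+(M-\Omega)^{1/2}Z+\sigma G$. Hence
\begin{equation}
  \label{eq:start}
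  \P(\|S-Y_n\|_p>3\eta)\le\P(\Omega\npreceq M)+\P(\|U\|_p>\eta)
  +\varepsilon_p(M,\eta)+\P(\sigma\|Z\|_p>\eta).
\end{equation}
Draw $T$ from the conditional law of $\Sigma^{1/2}Z$ given $\cH_0$ and $Y_0=y$,
evaluated at $y=Y^*$. Then $(Y^*,T)$ has the same law as $(Y_0,\Sigma^{1/2}Z)$
given $\cH_0$. In particular $T\mid\cH_0\sim\cN(0,\Sigma)$, and since
$Y_0=(\Sigma+M)^{1/2}Z+\sigma G$,
\begin{equation}
  \label{eq:end}
  \P(\|Y^*-T\|_p>2\eta)\le\delta_p(M,\eta)+\P(\sigma\|Z\|_p>\eta).
\end{equation}
Adding \eqref{eq:middle}--\eqref{eq:end} and writing $\sigma=\eta/t$, we obtain
\begin{align}
  \P(\|S-T\|_p>6\eta)
  &\le2\P(\|Z\|_p>t)+\frac{\beta_{p,k}t^k}{3\eta^{k+1}}
  +\I\{k=3\}\frac{\pi_3t^3}{\eta^3}\nonumber\\
  &\quad+\P(\Omega\npreceq M)+\delta_p(M,\eta)+\varepsilon_p(M,\eta)
  +\P(\|U\|_p>\eta).
  \label{eq:fixed}
\end{align}

\proofpart{3}{choosing the parameters}
We may assume that the first infimum in \eqref{eq:main} is less than one, since
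otherwise $T=\Sigma^{1/2}Z$ suffices. Suppose that some $\tilde X_i$ is not
almost surely zero, so that both $\beta_{p,k}$ are positive. The function of
$t$ in \eqref{eq:main} is then continuous, with limits $2$ at zero and $\infty$
at infinity. Choose $t$ minimizing it, and $k$ attaining the inner minimum; then
$0<\beta_{p,k}<\infty$. The factor $1/3$ in \eqref{eq:fixed} leaves a positive
margin $2\beta_{p,k}t^k/(3\eta^{k+1})$. Any $M$ which attains the second
infimum to within this margin gives \eqref{eq:main}.

If instead all the $\tilde X_i$ vanish, then $S=U$ and $\Omega=-\Sigma$. Take
$T=\Sigma^{1/2}Z$. For every $M\succeq0$ we have $\Omega\preceq M$ and
$T=(M-\Omega)^{1/2}Z-((\Sigma+M)^{1/2}-\Sigma^{1/2})Z$, so \eqref{eq:main}
follows from a union bound.
\end{proof}

For the bound in expectation, we let the Gaussian variance grow instead of
stopping the martingale.

\begin{proof}[Proof of Proposition~\ref{pro:mean}]
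A non-random matrix $A$ satisfies $\E[\|AZ\|_p]\le\phi_p\|A\|_2$. To see this,
add to $AZ$ an independent $\cN(0,\|A\|_2^2I_d-AA^\T)$ vector and use Jensen's
inequality. Applied given $\cH_0$, this settles the case $\beta_{p,k}=0$ with
$T=\Sigma^{1/2}Z$. We may thus assume $0<\beta_{p,k}<\infty$.

Let $v_i\ge0$ be the least number with
$\sum_{j\le i}V_j\preceq\Sigma+v_i^2I_d$. It is $\cH_{i-1}$-measurable for
$i\ge1$, and $0=v_0\le\dots\le v_n\le\|\Omega\|_2^{1/2}$. Repeat Part~1 of the
previous proof with $J_i=1$ and
\[
  H_i=\Sigma+2v_i^2I_d-\sum_{j\le i}V_j\succeq v_i^2I_d.
\]
The only change is that, given $\cH_{i-1}$, the vector $B_i+\zeta_i$ now has
the law of $Y_{i-1}+D_iZ$, where
$D_i=(H_{i-1}+2(v_i^2-v_{i-1}^2)I_d)^{1/2}-H_{i-1}^{1/2}$. The right side of
\eqref{eq:identity} therefore gains the terms
$\E[h(Y_{i-1}+D_iZ)-h(Y_{i-1})]$, and still has the form \eqref{eq:flow}.
Diagonalizing $H_{i-1}\succeq v_{i-1}^2I_d$ shows that
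\[
  \|D_i\|_2\le(2v_i^2-v_{i-1}^2)^{1/2}-v_{i-1}\le2(v_i-v_{i-1}).
\]
Also $\|H_n\|_2=\|2v_n^2I_d-\Omega\|_2\le3\|\Omega\|_2$, and $\Gamma_i=0$ by
hypothesis. Construct $Y^*$ and $T$ as in Part~2, and use
$\rho(x,y)=\|x-y\|_p$ in Lemma~\ref{lem:chain}. Then
\begin{align*}
  \E[\|S-U-Y_n\|_p]&\le\sqrt3\,\phi_p\,\E\big[\|\Omega\|_2^{1/2}\big]
    +\sigma\phi_p,\\
  \E[\|Y_n-Y^*\|_p]&\le\frac{\beta_{p,k}}{3\sigma^k}+2\phi_p\,\E[v_n],\\
  \E[\|Y^*-T\|_p]&=\sigma\phi_p.
\end{align*}
Add these bounds and take $\sigma=(\beta_{p,k}/\phi_p)^{1/(k+1)}$.
\end{proof}

\end{document}
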